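# A Dwell-Time Limit on Replanning for Dubins Vehicles under Switching Currents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how often a current may change if a Dubins vehicle is to be sure of reaching a goal pose by replanning. The vehicle has speed $v$ and turning radius $r$. The current is spatially uniform and piecewise constant, with speed at most $v_w\in(0,v)$. Its changes are unannounced, are detected at once, and are at least $\tau$ apart. After each change the vehicle holds its heading for a computation time $\ell\ge0$. Let
$$\tau_c=\frac{2(\pi r+v\ell)}{v-v_w}.$$
We show that if $\tau<\tau_c$, no deterministic planner can guarantee that a vehicle starting far from the goal even enters a sufficiently small neighborhood of the goal pose. We then construct a planner that guarantees exact arrival from every start pose for every $\tau>\tau_c$, provided that $v_w\ge v/2$ or $\ell\ge4(v_w/v)^3r/v$. For the remaining parameters, our two bounds differ by less than 16%. Finally, for $v_w\ge v/2$ and $\ell=0$, we show that replanning with the $4\pi$-arc paths of Mittal, Song, Gupta and Wettergren can cycle forever at a dwell time strictly above $\tau_c$.

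**Index Terms:** Dubins paths, replanning, environmental currents, dwell time, lower bounds.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $(z,\theta)$ | Vehicle position and heading |
| $e(\theta)$ | The unit vector $(\cos\theta,\sin\theta)$ |
| $W$, $w$ | Current vector, and the speed ratio $v_w/v$ |
| $\tau$ | Dwell time (minimum time between changes) |
| $\ell$ | Latency (time spent computing after a change) |
| $\tau^\star$ | Critical dwell time |
| $G_\delta$ | Poses within $\delta$ of the goal in position and heading |

## I. Introduction

### A. Background

A Dubins vehicle moves at constant speed with a bounded turn rate [1]. In a steady current, most of its candidate minimum-time paths are determined by transcendental equations [2]–[4]. Mittal, Song, Gupta and Wettergren [5] avoided these equations by keeping only the $LSL$ and $RSR$ types, where $L$, $R$ and $S$ denote a left turn, a right turn and a straight segment. They proved that these types reach every pose when the arcs may extend to $4\pi$.

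The purpose of that construction is fast replanning. In the Monte Carlo study of [5], the current changes every 30 to 60 s. The $4\pi$-arc planner reached the goal in every run, while a slower numerical planner sometimes did not.

### B. The Replanning Challenge

Reachability in each steady current does not imply arrival in a changing one. A change just before arrival can force the vehicle to go around again, and the current may change once more during that attempt. The simulations of [5] therefore raise three questions. How much can any planner guarantee? What does computation time cost? Does the $4\pi$-arc planner give the best possible guarantee?

*Example:* Let $v=2.5$ m/s, $v_w=2$ m/s and $r=5$ m. With instantaneous computation, our results give a critical dwell time of about 62.8 s. Every second of computation adds 10 s to it. The $4\pi$-arc planner can fail when the changes are about 75.8 s apart, even if it computes instantaneously.

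### C. Our Approach

For the lower bound, we let the current alternate between two vectors that point almost along the goal heading. Each change occurs shortly before a possible arrival. The vehicle must then travel a nearly closed loop, and we bound the duration of all such loops.

For the upper bound, we assign to every steady current one trajectory leading to the goal. These trajectories pass through a common family of cross-sections. Under the conditions in the abstract, the vehicle can move between any two poses of a cross-section in time $\tau_c$. A change then costs time, but loses no progress.

### D. Our Contributions

For the model of Section III, the paper proves the following.

- Below $\tau_c$, every deterministic planner can be kept away from the goal, even by arbitrarily small changes in the direction of the current (**Theorem 1**).
- Above $\tau_c$, one planner guarantees exact arrival, provided that $v_w\ge v/2$ or $\ell\ge4(v_w/v)^3r/v$. Otherwise $1.16\,\tau_c$ suffices (**Theorem 2** and **Corollary 1**).
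- For $v_w\ge v/2$ and $\ell=0$, the $4\pi$-arc planner does not attain the threshold. It fails at a dwell time whose ratio to $\tau_c$ tends to $1+1/\pi$ as $v_w\to v$ (**Theorem 3**).

### E. Organization

Section II discusses earlier work, and Section III gives the model. Sections IV and V prove the lower and upper bounds. Section VI examines the planner of [5], and Section VII lists what remains open. The lemmas are proved in the Appendix.

## II. Literature Review

Minimum-time paths in a steady current were studied by McGee et al. [2], Techy and Woolsey [3], and Bakolas and Tsiotras [4]. Moon et al. [6] and Wu and Chen [7] later made their computation faster and more reliable. McNeely et al. [8] treated time-varying winds, and Buzikov and Galyaev [9] treated interception of a moving target with a prescribed heading. These optimal-path results assume that the future wind or target motion is known.

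For unknown disturbances, Wolek and Woolsey [10] enlarged the turning radius of the planned path so that it remains trackable. Balluchi et al. [11] tracked paths using a sliding surface that relates lateral error to heading error, and Xue and Yong [12] made this approach robust to bounded disturbances. We borrow both the enlarged radius and the use of such a surface. Tracking alone does not solve our problem, because the heading needed to hold a track depends on the current, whereas the goal heading is fixed.

Lim et al. [13] described closed paths in a steady wind and studied their spatial extent. One of these paths consists of a full turn and an upwind segment. Its duration, $2\pi r/(v-v_w)$, also appears in the proof of [5, Theorem 2], and it equals $\tau_c$ when $\ell=0$.

Evading a turn-limited pursuer by a late sidestep is a classical idea [14], [15], and dwell time is a standard notion for switched systems [16]. We are not aware of an earlier dwell-time threshold for reaching a pose in a switching current.

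## III. Problem Description

Choose units with $v=r=1$, and fix $0<w<1$ and $\ell\ge0$. The motion satisfies
$$\dot z=e(\theta)+W(t),\qquad \dot\theta=u(t),\qquad |u|\le1. \tag{1}$$
The goal pose is $z=0$, $\theta=0$, with headings taken modulo $2\pi$. The set $G_\delta$ consists of the poses with $|z|\le\delta$ and heading error at most $\delta$.

**Definition 1 (Admissible current).** A current is *$\tau$-admissible* if it is constant on the intervals determined by a finite or infinite sequence $0=t_0<t_1<\cdots$, with $t_{k+1}-t_k\ge\tau$. Its value $W_k$ from time $t_k$ onward satisfies $|W_k|\le w$, and consecutive values differ.

**Definition 2 (Planner).** A *planner with latency $\ell$* is a deterministic rule producing a measurable control. The value $u(t)$ depends only on $t$, the start pose and the current on $[0,t]$. Moreover, $u=0$ on each interval $[t_k,t_k+\ell)$.

The last condition models the straight drift during computation described in [5, Section VI-B]. It imposes nothing when $\ell=0$. A planner may know $w$, $\ell$ and $\tau$, and may use paths of any shape.

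**Definition 3 (Critical dwell time).** The number $\tau^\star(w,\ell)$ is the infimum of those $\tau$ for which some planner with latency $\ell$ reaches the goal pose in finite time, from every start pose and in every $\tau$-admissible current.

In these units,
$$\tau_c=\frac{2\pi+2\ell}{1-w}.$$

## IV. Lower Bound for All Planners

We first bound the time needed to leave the goal pose and return to it.

**Lemma 1 (Closed loops).** Let the current be constant and equal to $w\,e(\psi)$. Suppose a motion starts at the goal pose, has $u=0$ on $[0,\ell)$, and is at the goal pose again at a time $T>0$. Then
$$(1-w)T\ge2\pi+\ell(1+\cos\psi)-4|\psi|.$$

*Proof.* See Appendix A.

Fix $0<\tau<\tau_c$. Every sufficiently small $\psi\in(0,\pi/2)$ satisfies
$$(1-w)\tau<2\pi+\ell(1+\cos\psi)-4\psi. \tag{2}$$
For such a $\psi$, put $W_\pm=w\,e(\pm\psi)$. Let $K_\pm(s,\delta)$ be the set of poses from which some control, with no latency, places the vehicle in $G_\delta$ at time exactly $s$ under the constant current $W_\pm$.

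**Lemma 2 (A late change).** The sets $K_\pm(s,\delta)$ are compact. If $s>0$ is small enough, and $\delta>0$ is small enough depending on $s$, the following holds. A motion that starts in $K_\pm(s,\delta)$, is subject to the constant current $W_\mp$, and has $u=0$ on $[0,\ell)$ does not meet $G_\delta$ during $[0,\tau+s]$.

*Proof.* See Appendix B.

**Theorem 1 (No guarantee below $\tau_c$).** Let $0<\tau<\tau_c$, and let $\psi\in(0,\pi/2)$ satisfy (2). There is a $\delta>0$ with the following property. For every planner with latency $\ell$ and every start pose with $|z(0)|\ge2\tau$, some $\tau$-admissible current with values in $\{W_+,W_-\}$ keeps the vehicle outside $G_\delta$ forever.

*Proof.* Take $s$ and $\delta$ as in Lemma 2, small enough that
$$(1+w)(\tau+s)+\delta<2\tau. \tag{3}$$
We define the current inductively, starting with $W_0=W_+$.

Suppose that it has been defined up to $t_k$, with $W_k=W_\pm$. Consider the motion that the planner would produce if no further change occurred, and call it the *continuation*. Let $t_{k+1}$ be the first time $t\ge t_k+\tau$ at which the continuation lies in the closed set $K_\pm(s,\delta)$, and switch to $W_\mp$ at that time. If there is no such time, make no further change and put $t_{k+1}=\infty$. The resulting current is $\tau$-admissible. By causality, the actual motion agrees with the continuation up to $t_{k+1}$.

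The continuation avoids $G_\delta$ on $[t_k,t_k+\tau+s]$. This follows from (3) when $k=0$, and from Lemma 2 when $k\ge1$. If it lies in $G_\delta$ at a later time $t$, then it lies in $K_\pm(s,\delta)$ at time $t-s>t_k+\tau$. Hence $t_{k+1}\le t-s$.

The actual motion therefore avoids $G_\delta$ from $t_k$ through $t_{k+1}$. These intervals cover $[0,\infty)$. ∎

**Remark 1.** This current has constant speed, and its direction changes only by the arbitrarily small angle $2\psi$. The planner may know both values in advance. Only the switching times are hidden.

## V. A Planner That Guarantees Arrival

**Roadmap of this section:** Lemma 3 supplies an approach trajectory for each steady current. Lemma 4 moves the vehicle from one approach trajectory to another in a fixed time. Theorem 2 combines them.

### A. Approach Trajectories

Put $\kappa_0=(1-w)/16$ and $\Lambda=2\ln\frac4{1-w}$. Join the start pose to the pose $((-\Lambda,0),0)$ by a still-water Dubins path of turning radius $1/\kappa_0$. Then continue along the $x$-axis to the origin.

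Parametrize this *reference path* by arclength as $\Gamma(\sigma)$, $-S\le\sigma\le0$. Let $\gamma(\sigma)$ be its direction, $\kappa=\gamma'$ its curvature, and $n=e(\gamma+\pi/2)$ its normal. Self-intersections are harmless, because the planner stores $\sigma$.

**Definition 4 (Cross-section).** The *cross-section at $\sigma$* is the set of poses
$$\Sigma(\sigma)=\Big\{\big(\Gamma(\sigma)+w\sin\vartheta\;n(\sigma),\ \gamma(\sigma)+\vartheta\big):\ |\vartheta|\le\arcsin w\Big\}.$$

The start pose belongs to $\Sigma(-S)$, with $\vartheta=0$.

**Lemma 3 (Approach).** For every constant current $W$ with $|W|\le w$, there is a motion $A_W$ of (1) that ends at the goal pose and lies in $\Sigma(\sigma(t))$ at each time $t$. Here $\sigma(t)$ increases continuously from $-S$ to $0$, at a rate of at least $(1-w)/3$.

*Proof.* See Appendix C.

### B. Transfers within a Cross-section

**Lemma 4 (Transfer).** Assume that $w\ge1/2$ or $\ell\ge4w^3$. Let $P$ and $P'$ belong to the same cross-section, and let $W$ be any constant current with $|W|\le w$. Then some control with $u=0$ on $[0,\ell)$ steers $P$ to $P'$ in time exactly $\tau_c$.

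*Proof.* See Appendix D.

The transfer is explicit and requires no root finding. After the initial drift it uses one of three turning patterns, with at most three straight segments inserted.

### C. The Critical Dwell Time

Put $\bar\ell=\ell$ if $w\ge1/2$, and $\bar\ell=\max\{\ell,4w^3\}$ if $w<1/2$. Let
$$\bar\tau=\frac{2\pi+2\bar\ell}{1-w}.$$

**Theorem 2 (Guaranteed arrival).** There is a planner with latency $\ell$, independent of $\tau$, with the following property. For every $\tau>\bar\tau$, every start pose and every $\tau$-admissible current, it reaches the goal pose exactly, no later than
$$\bar\tau+\frac{3S}{1-w}\cdot\frac{\tau}{\tau-\bar\tau}.$$

*Proof.* A planner with latency $\bar\ell$ also has latency $\ell$, so we may apply Lemma 4 with $\bar\ell$ and $\bar\tau$.

Suppose the vehicle lies in $\Sigma(\sigma_k)$ at time $t_k$. This holds for $k=0$, with $\sigma_0=-S$. The planner transfers the vehicle to the pose of $A_{W_k}$ with parameter $\sigma_k$. The transfer ends at $t_k+\bar\tau$, before the current can change again. The vehicle then follows $A_{W_k}$ until it arrives or the current changes. In the latter case it lies in some $\Sigma(\sigma_{k+1})$, and the procedure repeats.

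The stored parameter $\sigma$ stays fixed during transfers. At all other times it increases at a rate of at least $(1-w)/3$. The total time spent on approach trajectories is therefore at most $T_0=3S/(1-w)$.

Each completed interval $[t_k,t_{k+1}]$ contributes at least $\tau-\bar\tau$ to this total. Hence at most $1+T_0/(\tau-\bar\tau)$ transfers occur. Adding their durations to $T_0$ gives the stated bound. ∎

**Corollary 1.** If $w\ge1/2$ or $\ell\ge4w^3$, then
$$\boxed{\tau^\star(w,\ell)=\frac{2\pi+2\ell}{1-w}.}$$
In all other cases, $\tau_c\le\tau^\star\le(1+4w^3/\pi)\,\tau_c<1.16\,\tau_c$.

*Proof.* Theorems 1 and 2 give $\tau_c\le\tau^\star\le\bar\tau$. In the first case $\bar\tau=\tau_c$. Otherwise $\bar\tau/\tau_c=(\pi+4w^3)/(\pi+\ell)$ and $w<1/2$. ∎

## VI. Results and Discussion

### A. Comparison with the $4\pi$-arc Planner

At each $t_k$, the planner of [5] selects the fastest $LSL$ or $RSR$ path with arcs below $4\pi$. It follows that path until the next change. We give it zero latency.

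**Theorem 3 (A cycle above the threshold).** Let $1/2\le w<1$ and $\ell=0$. The equation
$$f(\tau):=\frac4{\tau^2}+\Big(\frac{\tau-\pi-2}{\tau+\pi}\Big)^2=w^2 \tag{4}$$
has a root $\tau_w>\tau_c$, and $\tau_w/\tau_c\to1+1/\pi$ as $w\to1$. There are start poses arbitrarily far from the goal, and $\tau_w$-admissible currents, for which the heading error of the $4\pi$-arc planner is always at least $\pi/2$.

*Proof.* *The root.* Write $c=\tau_c\ge4\pi$ and $b_0=(c-\pi-2)/(c+\pi)$. Since $w=1-2\pi/c$,
$$c^2(w^2-b_0^2)=2\,\frac{c}{c+\pi}\,(c-\pi^2)(w+b_0)\ge2(0.8)(2.69)(0.97)>4.$$
Thus $f(c)<w^2$. As $f(\tau)\to1$ for $\tau\to\infty$, a root $\tau_w>c$ exists. The expansion $1-f(\tau)=(4\pi+4)/\tau+O(\tau^{-2})$ gives $(1-w)\tau_w\to2\pi+2$ as $w\to1$, which proves the limit.

*The start pose.* Set
$$\tau=\tau_w,\qquad a=\frac2\tau,\qquad b=\frac{\tau-\pi-2}{\tau+\pi},\qquad z_*=-\Big(1+\frac{\pi a}2,\ 1+\frac{\pi b}2\Big).$$
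The current $W=(a,-b)$ has speed $w$. For any $\lambda\ge0$, start at $z_*-\lambda(e(\pi/2)+W)$ with heading $\pi/2$.

*The selected path.* Work in the frame moving with the current. An $LSL$ path to the goal has total turning $\Phi\in\{3\pi/2,7\pi/2,\dots\}$, and its arcs have total displacement $(-1,-1)$. An $RSR$ path has $\Phi\in\{\pi/2,5\pi/2,\dots\}$, and its arcs have total displacement $(1,1)$. If the path lasts $\lambda+t$, its straight segment must therefore be, respectively,
$$V_L(t)=\big(2-a(t-\tfrac\pi2),\ \lambda+2+b(t+\tfrac\pi2)\big),\qquad V_R(t)=V_L(t)-(2,2).$$
In both cases
$$\lambda+t-|V(t)|=\Phi. \tag{5}$$
The left side is strictly increasing in $t$, because $w<1$. Put $t_*=\tau+\pi/2$.

- *$LSL$ paths.* We have $V_L(t_*)=(0,\lambda+\tau-\pi)$, so (5) holds at $t_*$ with $\Phi=3\pi/2$. The unique fastest $LSL$ path thus goes straight for time $\lambda+\tau-\pi$ and then turns left through $3\pi/2$.
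- *$RSR$ paths with $\Phi=\pi/2$.* The straight heading lies in $[0,\pi/2]$, so the first coordinate of $V_R$ gives $t\le\pi/2$. The second coordinate and (5) give $t-\pi/2\ge b(t+\pi/2)$, which forces $t>\pi/2$. No such path exists.
- *$RSR$ paths with $\Phi\ge5\pi/2$.* At $t_*$, the left side of (5) is at most $3\pi/2+2<5\pi/2$. These paths are strictly slower.

The planner therefore selects the $LSL$ path above.

*The cycle.* At time $\lambda+\tau$ the vehicle has turned through $\pi$. Its heading is $3\pi/2$, and its position is
$$z_*+(0,\tau-\pi)+(-2,0)+\tau W=z_*+(0,2+\pi b).$$
This pose is the reflection of $(z_*,\pi/2)$ in the $x$-axis. Now change the current to $(a,b)$. The situation is the mirror image of the case $\lambda=0$, so after a further time $\tau$ the vehicle is at $(z_*,\pi/2)$. Alternating the two currents repeats this cycle forever, with $\cos\theta\le0$ throughout. ∎

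*Example:* For $w=0.8$, Corollary 1 gives $\tau^\star=10\pi\approx31.4$, while (4) gives $\tau_w\approx37.9$. The planner of Theorem 2 reaches the goal in the same current that traps the $4\pi$-arc planner.

### B. Effect of Computation Time

For $w\ge1/2$, each unit of latency raises $\tau^\star$ by exactly $2/(1-w)$ units. Both Monte Carlo applications in [5] have $w=0.8$, so this factor is 10.

The reported computation time of 8.72 s for the numerical planner thus contributes 87.2 s to the threshold, whatever the turning radius. This already exceeds the longest interval between changes in those experiments. The reported 0.64 ms for the $4\pi$-arc planner contributes only 6.4 ms.

This comparison supports the emphasis of [5] on fast computation. It does not predict the observed failure rates, since those experiments used random changes, sensor noise and a fixed tolerance.

## VII. Summary and Future Work

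### A. Summary

In the model of Section III, no planner can guarantee arrival when the dwell time is below $2(\pi r+v\ell)/(v-v_w)$. This bound is exact when $v_w\ge v/2$ or $\ell\ge4(v_w/v)^3r/v$. For $v_w\ge v/2$ and zero latency, the $4\pi$-arc planner does not attain it.

### B. Future Work

We have not determined the exact threshold when both $w<1/2$ and $\ell<4w^3$, nor whether arrival can be guaranteed at $\tau=\tau_c$ itself. The tolerance in Theorem 1 comes from a compactness argument. Its best value as a function of $\tau$ remains open.

## Appendix: Lemma Proofs

### A. Proof of Lemma 1

A straight motion has a constant nonzero ground velocity, so $T>\ell$. Lift the heading continuously with $\theta(0)=0$, and put $\omega=\theta-\psi$. Since the position returns to the origin,
$$\int_0^Te(\omega)\,dt=-wT\,e(0). \tag{6}$$
Taking first coordinates and using $|\dot\omega|\le1$ gives
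$$(1-w)T=\int_0^T(1+\cos\omega)\,dt\ge\ell(1+\cos\psi)+M,$$
where $M=\int_\ell^T(1+\cos\omega)|\dot\omega|\,dt$.

If $\theta(T)\ne0$, then $\omega$ sweeps an interval of length at least $2\pi$, and $M\ge2\pi$.

Suppose that $\theta(T)=0$, and let $I$ be the range of $\omega$. The function $\omega$ visits both ends of $I$ and returns to its initial value. Hence $M\ge2\int_I(1+\cos\omega)\,d\omega$.

If $|I|<\pi$, the left side of (6) lies in the convex sector with directions in $I$. Then $I$ must contain an odd multiple of $\pi$. In every case, therefore, the smallest interval $J$ containing $I$ and $0$ has length at least $\pi$. It contains an interval $[-b,a]$ with $a,b\ge0$ and $a+b=\pi$, so
$$\int_J(1+\cos\omega)\,d\omega\ge\pi+\sin a+\sin b\ge\pi.$$
Since $-\psi\in I$, the set $J\setminus I$ has length at most $|\psi|$. Thus $M\ge2\pi-4|\psi|$. ∎

### B. Proof of Lemma 2

Headings are 1-Lipschitz. By the Arzelà–Ascoli theorem, any sequence of motions in a fixed current with bounded start positions has a subsequence converging to a motion, uniformly on bounded time intervals. The condition $u=0$ on $[0,\ell)$ passes to the limit. In particular, $K_\pm(s,\delta)$ is compact. By symmetry it suffices to treat $K_+$.

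First take $\delta=0$, and suppose the assertion fails along a sequence $s_j\downarrow0$. Then there are poses $(z_j,\theta_j)\in K_+(s_j,0)$ from which motions under $W_-$, with the required latency, reach the goal at times $T_j\le\tau+s_j$. These poses tend to the goal. Pass to a subsequence along which the motions converge and $T_j\to T\in[0,\tau]$.

If $T>0$, the limit contradicts Lemma 1 and (2).

If $T=0$, the headings along both routes from $(z_j,\theta_j)$ to the goal tend uniformly to zero. Hence
$$-z_j=s_j\big(e(0)+W_++o(1)\big)=T_j\big(e(0)+W_-+o(1)\big).$$
The first expression is nonzero for large $j$. Normalizing shows that $e(0)+W_+$ and $e(0)+W_-$ have the same direction. This is impossible, because their second coordinates have opposite signs.

The assertion thus holds for $\delta=0$ and all small $s>0$. Fix such an $s$. If the assertion failed along a sequence $\delta_j\downarrow0$, a limiting motion would violate it for $\delta=0$. ∎

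### C. Proof of Lemma 3

Let $W_\parallel=W\cdot e(\gamma(\sigma))$ and $W_\perp=W\cdot n(\sigma)$. With $\vartheta=\arcsin\eta$, solve
$$\dot\sigma=\frac{\cos\vartheta+W_\parallel}{1-\kappa w\eta},\qquad w\dot\eta=\nu:=\eta+W_\perp \tag{7}$$
backward in time from $\sigma=\eta=0$, one constant-curvature piece at a time. Write $s$ for the elapsed backward time. Since $w\,d\eta/ds=-\eta-W_\perp$, we always have $|\eta|\le w$. Consequently $|\kappa w\eta|\le1/16$ and $|\dot\sigma|\le4$.

Set $z=\Gamma(\sigma)+w\eta\,n(\sigma)$ and $\theta=\gamma(\sigma)+\vartheta$. Differentiating and using (7) gives
$$\dot z=e(\theta)+W,\qquad \dot\theta=\kappa\dot\sigma+\frac{\nu}{w\cos\vartheta}.$$
It remains to bound $|\dot\theta|$ from above and $\dot\sigma$ from below. For the latter we use
$$\cos^2\vartheta-W_\parallel^2=1-|W|^2-(\eta^2-W_\perp^2). \tag{8}$$

*The final straight part.* Here $W_\perp$ is constant. With $E=\exp(-s/w)$, the solution is $\eta=-W_\perp(1-E)$, and $\nu=W_\perp E$. Since $\cos\vartheta\ge1-|\eta|\ge E$, we obtain $|\dot\theta|\le1$. Since $|\eta|\le|W_\perp|$, the right side of (8) is at least $1-w^2$.

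*The rest of the path.* On the straight part $|\dot\sigma|\le2$, so now $s\ge\Lambda/2$. Throughout the motion,
$$\Big|\frac{d\nu}{ds}+\frac\nu w\Big|=|\kappa W_\parallel\dot\sigma|\le4\kappa_0w.$$
As $|\nu|\le w$ at $s=0$, it follows that for $s\ge\Lambda/2$,
$$|\nu|\le w\exp(-s/w)+4\kappa_0w^2\le\frac{w(1-w)}2.$$
Since $\cos\vartheta\ge1-w$, we get $|\dot\theta|\le4\kappa_0+1/2<1$. Also $|\eta^2-W_\perp^2|\le2w|\nu|\le(1-w^2)/2$.

In both parts, (8) is at least $(1-w^2)/2$. Dividing by $\cos\vartheta+|W_\parallel|\le1+w$ gives $\cos\vartheta-|W_\parallel|\ge(1-w)/2$. Thus $\dot\sigma\ge(1-w)/3$, and the backward solution passes through every piece and reaches $-S$. ∎

### D. Proof of Lemma 4

*Coordinates.* Both poses have the form $((0,w\sin\vartheta),\vartheta)$ in the frame of the cross-section. Reflecting if necessary, write their headings as $m-h$ for $P$ and $m+h$ for $P'$, where
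$$h\ge0,\qquad |m|+h\le\arcsin w.$$
Now rotate the frame so that these headings become $-h$ and $h$. The ground displacement from $P$ to $P'$ is then $D=2w\sin h\cos m\;e(\pi/2-m)$.

Put $\rho=w\tau_c$. Then $\tau_c=2\pi+2\ell+\rho$ and $(1-w)\rho\ge2\pi w$. After the initial drift, we need a still-water path from heading $-h$ to heading $h$, with length $2\pi+\rho+\ell$ and displacement
$$d=D-\tau_cW-\ell\,e(-h).$$
Write
$$q=d+2\sin h\;e(0)=Q\,e(\varphi),\qquad Q\ge0,\quad|\varphi|\le\pi,$$
taking $\varphi=\pi$ if $q=0$. For every angle $\xi$,
$$e(\xi)\cdot q\le\rho+2\sin h\,\big(w|\sin(\xi+m)|+\cos\xi\big)-\ell\cos(\xi+h). \tag{9}$$

*Turning patterns.* As in the proof of [5, Theorem 2], we add the displacements of arcs and straight segments separately. We use three patterns of maximum-rate turns:

1. Turn right from $-h$ to $h-2\pi$.
2. Turn left from $-h$ to $h+2\pi$.
3. For some $|\psi|\le\pi/2-h$, turn right to $\psi-\pi/2$, left to $\psi+\pi/2$, and right to $h$.

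The *residual* of a pattern is $d$ minus its displacement. Its *budget* is the required length minus its own length. With $B_\pm=\rho+\ell\pm2h$, integration along the turns gives the following table.

| Pattern | Length | Residual | Budget | Headings visited (mod $2\pi$) |
|---|---|---|---|---|
| 1 | $2\pi-2h$ | $q$ | $B_+$ | $[h,2\pi-h]$ |
| 2 | $2\pi+2h$ | $q-4\sin h\;e(0)$ | $B_-$ | all |
| 3 | $2\pi-2h$ | $q-4e(\psi)$ | $B_+$ | $[\psi-\frac\pi2,\psi+\frac\pi2]$ |

It suffices to find a pattern whose residual points along a visited heading and has length $\beta$ at most the budget. We then insert the residual as a straight segment. Every pattern visits two opposite headings, so two equal straight segments at those headings absorb the unused budget without moving the endpoint. This is a standard elongation device; see, e.g., [17].

**Case 1: $|\varphi|\ge\pi/2$.** Inequality (9) with $\xi=\varphi$ gives $Q\le B_+$. Since $h<\pi/2$, Pattern 1 applies.

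**Case 2: $|\varphi|<\pi/2$ and $w\ge1/2$.** Let $\psi$ be the point of $[h-\pi/2,\pi/2-h]$ nearest to $\varphi$. Then $|\varphi-\psi|\le h$.

Suppose first that $q\cdot e(\psi)\ge4$. Write $q-4e(\psi)=\beta e(\xi)$ with $|\xi-\psi|\le\pi/2$. If $\varphi=\psi$, take $\xi=\psi$. If $\varphi>\psi$, then $\psi>0$ and $0\le\xi-\psi\le\xi\le\pi$. The case $\varphi<\psi$ is symmetric. In all cases,
$$\cos(\xi-\psi)\ge\max\{0,\cos\xi\}.$$
By (9),
$$\beta=e(\xi)\cdot q-4\cos(\xi-\psi)\le B_++2\sin h\cos\xi-4\cos(\xi-\psi)\le B_+.$$
Pattern 3 applies.

Suppose instead that $q\cdot e(\psi)<4$. Then $Q<4/\cos h\le4/\sqrt{1-w^2}$. Since $q\cdot e(0)>0$, the residual of Pattern 2 satisfies $\beta^2\le Q^2+16w^2$. Thus
$$(1-w)\beta\le4\sqrt{\frac{1-w}{1+w}+w^2(1-w)^2}\le4\sqrt{\frac13+\frac1{16}}<2.52.$$
On the other hand, $h\le\tan h\le w/\sqrt{1-w^2}$ gives
$$(1-w)B_-\ge w\Big(2\pi-2\sqrt{\frac{1-w}{1+w}}\Big)\ge\pi-\frac1{\sqrt3}>2.56.$$
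Pattern 2 applies.

In the remaining cases $w<1/2$. Hence $\ell\ge4w^3$ and $h\le\arcsin w\le\pi w/3<\pi/6$.

**Case 3: $h\le|\varphi|<\pi/2$ and $w<1/2$.** If $|\varphi|\ge\pi/3$, then $w+\cos\varphi\le1$, and (9) gives $Q\le B_+$. Otherwise $\cos(\varphi+h)\ge0$, and
$$w|\sin(\varphi+m)|+\cos\varphi\le w^2+\sqrt{1+w^2}\le1+\tfrac32w^2.$$
Then (9) gives $Q\le\rho+2h+3w^3\le B_+$. Pattern 1 applies in both situations.

**Case 4: $|\varphi|<h$ and $w<1/2$.** We use Pattern 2. Its budget satisfies
$$B_-\ge2\pi w+4w^3-\tfrac{2\pi}3w\ge4w+4w^3.$$
The component of its residual along $e(\varphi)$ is $X=Q-4\sin h\cos\varphi$. The perpendicular component has magnitude $4\sin h\,|\sin\varphi|\le4w^2$.

If $X\le0$, then $|X|\le4\sin h\cos\varphi$, so $\beta\le4\sin h\le B_-$.

Suppose that $X>0$. We have $|\sin(\varphi+m)|\le w$, $\cos\varphi\ge\cos h$ and $\cos(\varphi+h)\ge1/2$. Therefore (9) yields
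$$X\le\rho+2w^3-\sin2h-\ell/2.$$
Since $2h-\sin2h\le\frac43h^3\le2w^3$, it follows that $B_--X\ge\frac32\ell-4w^3\ge2w^3$. Consequently,
$$\beta^2\le(B_--2w^3)^2+16w^4=B_-^2-4w^3(B_--w^3-4w)\le B_-^2.$$
Pattern 2 applies, and all cases are covered. ∎
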